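# Finite Codebooks and Spherical Designs via Mini-Batch Maximal Coding Rate Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** The objective of maximal coding rate reduction (MCR²) depends only on second moments. It prescribes a subspace for each class and is indifferent among the isotropic distributions inside it. Training, however, maximizes the expectation of this objective over mini-batches. We ask which distribution that expectation selects. We prove that every local maximizer places each class on finitely many lines, with a bound independent of the batch size. For large batches, the global maximizers approach spherical designs whose strength is an explicit step function of the coding precision, and we bound the number of lines from both sides. In special dimensions we determine the maximizers exactly. With ten balanced classes, 80 dimensions and the customary precision $\epsilon^2=0.5$, the optimal features for every sufficiently large batch lie along ten orthogonal copies of the $E_8$ root system. With 240 dimensions and $\epsilon^2=0.25$, they lie along the minimal vectors of ten Leech lattices.

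## 1 Context and Motivation

Suppose that data come from a mixture of $k\ge2$ classes, and that a network maps each sample to a unit vector in $\mathbb R^d$. Each class then has a feature distribution $\mu_j$. To understand a learning objective, one would like to know which distributions $\mu_1,\dots,\mu_k$ it rewards most.

**Optimal subspaces via rate reduction.** Yu et al. [1] introduced MCR². Under rank constraints, they proved that its maximizers put the classes in orthogonal subspaces with nearly flat spectra. Wang et al. characterized all local maximizers of a regularized version [2], and error bounds near those maximizers have since been studied [3]. These results concern one fixed feature matrix, for which the objective is a function of the class covariances. It cannot distinguish a class spread uniformly over a sphere from a class concentrated on an orthonormal basis.

**Finite batches in contrastive learning.** For contrastive losses, the uniform distribution is optimal in the limit of infinite batches [4]. Mini-batch objectives are studied in [5, 6]. Koromilas et al. [6] show that uniformity remains optimal for certain kernel losses, and they list the finite-batch InfoNCE optimum as unknown. We know of no corresponding study of rate reduction.

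**Discrete optimizers on spheres.** The closest mathematical work is by Bilyk, Glazyrin, Matzke, Park and Vlasiuk. Using the linear programming method of [7, 8], they showed that tight designs optimize a family of two-point energies [9]. For analytic kernels that are not positive definite up to a constant, they showed that minimizers have support with empty interior, and are discrete on the circle [10]. Rate reduction couples all samples of a batch, so those theorems do not apply to it.

**This work: The distribution inside the subspace.** The experiments of [1] use stochastic gradients on mini-batches. Those gradients are unbiased for the *expected mini-batch* rate reduction, which does depend on higher moments. We ask how this objective breaks the tie among isotropic distributions. The answer has three parts.

1. *Finite Codebook:* Every class collapses to finitely many lines, however large the batch.
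2. *Uniformity up to a Fixed Degree:* For large batches, these lines imitate the uniform distribution up to a degree set by $\epsilon$. At the next degree they deviate from it as much as possible.
3. *Exact Configurations:* In special dimensions, the lines form a basis, a regular polygon, an icosahedron, or a configuration derived from $E_8$ or the Leech lattice.

## 2 Technical Approach and Method

### 2.1 Rate Reduction of a Random Batch

Let $Z=[Z_1,\dots,Z_k]$, where $Z_j$ has $m_j$ unit columns. Write $m=\sum_jm_j$, $\pi_j=m_j/m$ and $\alpha=d/\epsilon^2$. The rate reduction of [1] is
$$\Delta R(Z)=\frac12\log\det\Big(I+\frac\alpha mZZ^\top\Big)-\sum_{j=1}^k\frac{\pi_j}2\log\det\Big(I+\frac\alpha{m_j}Z_jZ_j^\top\Big).$$
It ignores the sign of each column, so we regard $\mu_j$ as a probability measure on the space $\mathbb P^{d-1}$ of lines. Draw all columns independently, those of $Z_j$ from $\mu_j$, and define
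$$\Phi(\mu_1,\dots,\mu_k)=\mathbb E\,\Delta R(Z).$$
As in [1, 2], we optimize over the features directly. Maximizers exist by weak compactness.

The case $m_j=2$ shows the mechanism. If class $j$ is orthogonal to the others, its two features $x,y$ contribute a constant plus
$$\sum_{p\ge1}\frac{\pi_jb^{2p}-a^{2p}}{2p}\langle x,y\rangle^{2p},\qquad a=\frac{\pi_j\alpha}{2+\pi_j\alpha}<b=\frac{\alpha}{2+\alpha}.$$
Expansion can dominate at low degrees, where it spreads the features out. Compression always dominates at high degrees, where it makes them clump.

### 2.2 Designs and the Precision Index

Let $\sigma$ be the uniform measure on $\mathbb P^{r-1}$. A probability measure is a *$t$-design* if it agrees with $\sigma$ on all even polynomials of degree at most $2t$. Put
$$L=\binom{r+t-1}{t},\qquad K=\binom{r+2t-1}{2t}.$$
A $t$-design is *tight* if it is uniform on $L$ lines. The $2L$ unit vectors on these lines then form a tight spherical $(2t+1)$-design in the sense of [7].

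For a class with proportion $\pi$ and dimension $r$, define
$$s=\frac{\pi d}{r\epsilon^2},\qquad \tau=\frac{\log(1/\pi)}{2\log\frac{1+s}{\pi+s}}.\tag{1}$$
We call $\tau$ the *precision index*. We will assume the precision is high enough that
$$\log(1+s)-\pi\log\Big(1+\frac s\pi\Big)>\frac{(1-\pi)s^2}{(1+s)(\pi+s)}.\tag{2}$$
This makes the isotropic covariance the unique full-batch optimum for the class.

### 2.3 Properties of the Maximizers

Appendix A contains the formal statements and the proofs.

**Theorem 2.1 (Informal Statement).** *Suppose each class has at least two samples per batch.*

- *Finite Codebook: At every local maximizer of $\Phi$, class $j$ occupies at most $N(d,\epsilon,\pi_j)$ lines.*

*Suppose further that (2) holds and that $t<\tau<t+1$ for an integer $t$. Either impose the rank constraints of [1], or take balanced classes with $d=kr$ and no rank constraints. For all large batches, every global maximizer has orthogonal classes and the following properties.*

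- *Design of Strength $t$: The class occupies between $L$ and $K$ lines. As the batch grows, it approaches the $t$-designs that maximize $\mathbb E\langle x,y\rangle^{2t+2}$, where $x,y$ are independent draws.*
- *Exact Configuration: If $(r,t)$ appears in Table 1, the class is exactly uniform on the listed lines.*

| $r$ | $t$ | lines | configuration |
|---|---|---|---|
| any | 1 | $r$ | orthonormal basis |
| 2 | any | $t+1$ | equally spaced lines |
| 3, 7, 23 | 2 | 6, 28, 276 | maximal equiangular lines |
| 8 | 3 | 120 | roots of $E_8$ |
| 23 | 3 | 2300 | kissing configuration of the Leech minimal vectors |
| 24 | 5 | 98280 | minimal vectors of the Leech lattice |

*Table 1: Tight designs.*

**Relationship to the high precision condition.** The main theorem of [1] assumes $\epsilon^4<\pi d^2/r^2$. This is equivalent to $\tau>1$, so it is the first of the infinitely many thresholds $\tau=1,2,3,\dots$.

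**Comparison to the manifold picture.** MCR² was motivated by mapping each class manifold continuously into a subspace. If a class has connected support, then so does its feature distribution under any continuous map. A finite connected set of lines is a single line. In the large-batch setting of Theorem 2.1, therefore, no continuous feature map attains the maximum on such data.

## 3 Instantiations with Ten Classes

Take balanced classes, $d=kr$ and no rank constraints. Then $s=1/\epsilon^2$, and the strength is $t$ when $\epsilon_{t+1}^2<\epsilon^2<\epsilon_t^2$, where
$$\epsilon_t^2=\frac{k^{1/(2t)}-1}{1-k^{1/(2t)-1}}.$$

**Exact maximizers.** For $k=10$, the first six thresholds are approximately $3.162$, $0.947$, $0.548$, $0.385$, $0.296$ and $0.241$. At $\epsilon^2=1$, condition (2) reads $0.453>0.409$, and it persists for smaller $\epsilon$. Table 2 applies the theorem at four precisions that occur in the experiments of [1].

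| $\epsilon^2$ | $\tau$ | $d$ | optimal class for large batches |
|---|---|---|---|
| 1 | 1.93 | $10r$ | orthonormal basis |
| 0.75 | 2.36 | 30 | diagonals of the icosahedron |
| 0.5 | 3.23 | 80 | roots of $E_8$ |
| 0.25 | 5.80 | 240 | Leech minimal vectors |

*Table 2: Exact maximizers with ten balanced classes.*

**Number of lines.** The two bounds satisfy $K/L\le2^{r-1}$. For fixed $k$ and $r$, we have $\tau\sim k\log k/(2(k-1)\epsilon^2)$ as $\epsilon\to0$. Once the batch is large enough for the given $\epsilon$, each class therefore uses $\Theta(\epsilon^{-2(r-1)})$ lines.

**Size of the effect.** With $n$ samples per class, the optimum beats the uniform distribution by an amount of order $n^{-2t}$. For $k=10$, $d=120$ and $\epsilon^2=1$, the leading term is about $0.98\,n^{-2}$ per class. This preference is weak, and we do not claim that a training run of ordinary length will reveal it.

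## 4 Conclusion and Future Work

Mini-batch MCR² selects a finite codebook inside each class subspace, and the coding precision controls its size and geometry. The finite codebook theorem holds at every batch size with two or more samples per class. The other results require fixed class counts and a sufficiently large batch, and our threshold is not explicit. It remains open to make that threshold explicit, to treat integer $\tau$, and to identify the limiting designs when no tight design exists.

## A Properties of the Expected Rate Reduction

Section A.1 collects preliminaries. Section A.2 compares the two coding rates, and Section A.3 expands the objective around the uniform measure. The main results are stated in Section A.4 and proved in Section A.5.

**Notations.** We represent a line by a unit vector $x$ or by $X=xx^\top$. The norm $\|\cdot\|$ is the Frobenius norm, and the distance between lines is $\|X-Y\|$. A *perturbation* is a finite signed measure of total mass zero. Constants $c,C>0$ may change from line to line and never depend on the batch size.

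Put $M_p\nu=\int x^{\otimes2p}d\nu$, so that $\langle M_p\nu,M_p\nu'\rangle=\iint\langle x,y\rangle^{2p}d\nu\,d\nu'$. If $M_p\nu=0$, contracting indices shows that all lower moments vanish, including the mass. For a probability measure $\mu$, rotation invariance of $\sigma$ gives
$$\|M_p(\mu-\sigma)\|^2=\iint\langle x,y\rangle^{2p}d\mu\,d\mu-\iint\langle x,y\rangle^{2p}d\sigma\,d\sigma.\tag{3}$$

### A.1 Preliminaries

**Properties of the one-class objective.** Fix $\pi\in(0,1)$ and $r\ge2$, and let
$$f(x)=\tfrac12\log(1+\pi\alpha x)-\tfrac\pi2\log(1+\alpha x),\qquad F_n(\mu)=\mathbb E\operatorname{tr}f\Big(\frac1n\sum_{i=1}^nX_i\Big),$$
where the $X_i$ are independent with law $\mu$ on $\mathbb P^{r-1}$. Differentiation gives
$$c_p:=\frac{f^{(2p)}(1/r)}{(2p)!}=\frac{(rs)^{2p}}{4p}\Big[\frac\pi{(\pi+s)^{2p}}-\frac1{(1+s)^{2p}}\Big].$$
Thus $c_p$ has the sign of $p-\tau$.

**Lemma A.1.** *Condition (2) implies $\tau>1$ and persists as $s$ increases. Under (2), if $1\le l\le k$ and $H\succeq0$ has size $lr$ and trace $l$, then*
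$$\operatorname{tr}f(H)\le lrf(1/r)-c\|H-I/r\|^2.$$

*Proof.* The sign of $f''(x)$ is that of $1+\pi\alpha x-\sqrt\pi(1+\alpha x)$. So $f$ is convex up to one inflection point and concave afterwards. The function $f(x)-xf'(x)$ vanishes at $0$ and has derivative $-xf''(x)$. Condition (2) says that it is positive at $1/r$. Hence $1/r$ lies beyond the inflection point, which gives the first two claims.

Let $\ell$ be the tangent to $f$ at $1/r$. Then $\ell-f$ is positive at $0$ and at the inflection point, and concave between them. Beyond that point it is strictly convex, with a nondegenerate zero at $1/r$. Therefore $f(x)\le\ell(x)-c(x-1/r)^2$ on $[0,k]$. Sum this over the eigenvalues of $H$. ∎

**Properties of designs.** The following is the standard linear programming argument [7–9]. Let $Q=C_t^{(r/2)}$ be the Gegenbauer polynomial. Its zeros are simple and lie in $(-1,1)$, and $Q(1)=L$. Moreover, $Q(\langle x,y\rangle)$ is the reproducing kernel of the $L$-dimensional space of homogeneous polynomials of degree $t$ on the sphere. Hence every $t$-design $\mu$ satisfies
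$$\int Q(\langle v,x\rangle)^2d\mu(x)=L\quad\text{for all unit }v.\tag{4}$$
Define
$$\Psi(\xi)=(1-\xi^2)Q(\xi)^2=\sum_{p=0}^{t+1}\psi_p\xi^{2p},\qquad \mathcal E(\mu)=\iint\Psi(\langle x,y\rangle)\,d\mu\,d\mu\ge0.$$
By (3),
$$\mathcal E(\mu)=\mathcal E(\sigma)+\sum_{p=1}^{t+1}\psi_p\|M_p(\mu-\sigma)\|^2,\qquad\psi_{t+1}<0.\tag{5}$$
Let $V$ be the maximum of $\|M_{t+1}(\mu-\sigma)\|^2$ over $t$-designs. Perturbing $\sigma$ by a spherical harmonic of degree $2t+2$ shows that $V>0$.

**Lemma A.2.** *A $t$-design has at least $L$ lines in its support, and it is tight if and only if $\mathcal E=0$. If tight $t$-designs exist, they are exactly the designs that attain $V$.*

*Proof.* On fewer than $L$ lines, some nonzero homogeneous polynomial of degree $t$ vanishes. Its square violates the design property.

For a tight design, take $v$ on a line of the support. That line accounts for all of (4), so $Q$ vanishes between distinct lines and $\mathcal E=0$. Conversely, if $\mathcal E=0$, the kernels $Q(\langle v,\cdot\rangle)$ of distinct lines in the support are orthogonal. The support is then finite, and (4) gives each line mass $1/L$. The last claim follows from (5). ∎

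We use two classical facts about Table 1 (see [11–13] and [8, Table 1 and Appendix A]). First, each entry is the only tight design with its parameters, up to an orthogonal map. Second, its symmetry group $\Gamma$ is transitive on its $2L$ unit vectors, and the stabilizer of such a vector $v$ fixes no nonzero vector in $v^\perp$. Consequently,

$(*)$ *every smooth $\Gamma$-invariant function on $\mathbb P^{r-1}$ is constant on the design and has zero gradient there.*

### A.2 Comparison of the Two Coding Rates

For $B\succ0$ and a perturbation $\nu$ on $\mathbb P^{d-1}$, define
$$u_B(x)=\frac{B^{1/2}x}{\sqrt{1+x^\top Bx}},\qquad a_p(B)=\Big\|\int u_B^{\otimes2p}d\nu\Big\|,\qquad\|\nu\|_B^2=\sum_{p\ge1}\frac{a_p(B)^2}p.$$
The matrix determinant lemma gives
$$\det(B^{-1}+X+Y)=\det(B^{-1})(1+x^\top Bx)(1+y^\top By)\big(1-\langle u_B(x),u_B(y)\rangle^2\big).$$
Since $\nu$ has mass zero, it follows that
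$$\iint\log\det(B^{-1}+X+Y)\,d\nu\,d\nu=-\|\nu\|_B^2.\tag{6}$$
The entries of $u_Bu_B^\top$ separate lines. By the Stone–Weierstrass theorem, $\|\nu\|_B>0$ whenever $\nu\ne0$.

**Lemma A.3.** *Let $\kappa_q=(2q+1)^{d/2}$.*

1. *If $0\prec B\preceq B'$, then $a_p(B)\le\sum_{q\ge p}\kappa_qa_q(B')$.*
2. *If $0<\gamma<1$, $B'\preceq bI$ and $B=(1-\gamma)B'-\gamma I\succ0$, then $a_p(B)\le(1-\gamma/b)^pa_p(B')$.*

*Proof.* For part 1, let $J=B^{1/2}B'^{-1/2}$ and $D=I-J^\top J\succeq0$. With $\zeta=u_{B'}(x)$, we have $u_B(x)=J\zeta/\sqrt{1-\zeta^\top D\zeta}$. For a real unit tensor $T$, consider
$$h(\zeta)=\frac{\langle T,(J\zeta)^{\otimes2p}\rangle}{(1-\zeta^\top D\zeta)^p}.$$
On the open unit ball of $\mathbb C^d$ we have $|1-\zeta^\top D\zeta|\ge1-\zeta^*D\zeta>\|J\zeta\|^2$. So $h$ is holomorphic and bounded by $1$ there. It has a locally uniformly convergent expansion $h=\sum_{q\ge p}\langle T_q,\zeta^{\otimes2q}\rangle$ with symmetric $T_q$. By Cauchy's estimate, each term is bounded by $1$ on the ball.

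The mean square of the $q$-th term on the complex unit sphere is $\|T_q\|^2/\binom{2q+d-1}{d-1}$. Hence $\|T_q\|\le\kappa_q$. Substitute $\zeta=u_{B'}(x)$, integrate against $\nu$, and maximize over $T$.

For part 2, every unit $x$ satisfies $1+x^\top Bx=(1-\gamma)(1+x^\top B'x)$. Thus $u_B=Wu_{B'}$ for a fixed matrix $W$, with
$$W^\top W=I-\frac\gamma{1-\gamma}B'^{-1}\preceq(1-\gamma/b)I.\qquad∎$$

### A.3 An Expansion around the Uniform Measure

We need the von Mises expansion of $F_n$ with a separate scale for each moment. Write $F_n^{(q)}(\mu)[\nu_1,\dots,\nu_q]$ for derivatives along perturbations, and set
$$|\nu|_n=n\sum_{p\ge1}(A/n)^p\|M_p\nu\|.$$

**Lemma A.4.** *There is a constant $A$ such that the following hold for all large $n$.*

1. *For every probability measure $\mu$, we have $|F_n'''(\mu)[\nu_1,\nu_2,\nu_3]|\le C|\nu_1|_n|\nu_2|_n|\nu_3|_n$.*
2. *We have $F_n'(\sigma)=0$ and*
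$$\tfrac12F_n''(\sigma)[\nu,\nu']=\sum_{p\ge1}\beta_{n,p}\langle M_p\nu,M_p\nu'\rangle,$$
*where $|\beta_{n,p}|\le Cn^2(A/n)^{2p}$, and $n^{2p-2}\beta_{n,p}\to c_p$ for each fixed $p$.*

*Proof.* For $q\le3$,
$$F_n^{(q)}(\mu)[\nu_1,\dots,\nu_q]=\frac{n!}{(n-q)!}\,\mathbb E\int\operatorname{tr}f\Big(H+\frac1n\sum_{i\le q}X_i\Big)\prod_{i\le q}d\nu_i(X_i),$$
where $H=\frac1n\sum_{i>q}X_i$ is formed from $\mu$. The function $\operatorname{tr}f(H+Y)$ is holomorphic and bounded for complex $\|Y\|<1/(2\alpha)$, uniformly in $H$. Cauchy's estimates therefore give, near zero,
$$\operatorname{tr}f\Big(H+\sum_iY_i\Big)=\sum_{p_1,\dots,p_q\ge0}\big\langle T_{p_1\dots p_q}(H),Y_1^{\otimes p_1}\otimes\dots\otimes Y_q^{\otimes p_q}\big\rangle,$$
with $\|T_{p_1\dots p_q}(H)\|\le CA_0^{p_1+\dots+p_q}$. Terms with some $p_i=0$ integrate to zero. This proves part 1 for any $A\ge A_0$.

Now let $\mu=\sigma$, so that the law of $H$ is invariant under $O(r)$. For $q=1$ the averaged integrand is constant, and hence $F_n'(\sigma)=0$.

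For $q=2$, the expression $\mathbb E\langle T_{ab}(H),X^{\otimes a}\otimes Y^{\otimes b}\rangle$ is an $O(r)$-invariant polynomial of bidegree $(2a,2b)$ in $(x,y)$. On unit vectors it equals $g_{ab}(u)$, where $u=\langle x,y\rangle^2$ and $\deg g_{ab}\le\min(a,b)$. By the Bernstein–Walsh inequality, a polynomial of degree $l$ bounded by $1$ on $[0,1]$ has coefficients at most $6^l$. Hence the series can be rearranged, and
$$\beta_{n,p}=\binom n2\sum_{a,b\ge p}n^{-a-b}[u^p]g_{ab}$$
obeys the stated bound with $A=6A_0$. Also, $n^{2p-2}\beta_{n,p}=\frac12[u^p]g_{pp}+O(1/n)$.

Since $H\to I/r$ in probability, $g_{pp}$ converges to the part of $c_p\operatorname{tr}(X+Y)^{2p}$ with $p$ factors of each kind. Only the two alternating words have trace $u^p$. So $[u^p]g_{pp}\to2c_p$. ∎

### A.4 Main Results

**Theorem A.5.** *For every $d$, $\epsilon>0$ and $\pi\in(0,1)$ there is a number $N$ with the following property. Suppose that $m_j\ge2$ and $m_j/m=\pi$. At every local maximizer of $\Phi$ in total variation, $\mu_j$ is supported on at most $N$ lines. This holds with or without constraints on the dimensions of the classes.*

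For the second theorem, fix $d$, $\epsilon$ and rational proportions $\pi_i$, and let $m$ grow with all $\pi_im$ integers. Consider either of two settings.

- **(R)** *Rank constraints:* each $\mu_i$ must be supported in some subspace of dimension $d_i$, where $\sum_id_i\le d$.
- **(B)** *Balanced classes:* $\pi_i=1/k$ and $d=kr$, with no constraints. Here put $d_i=r$.

**Theorem A.6.** *Fix a class $j$, and write $\pi=\pi_j$, $r=d_j\ge2$ and $n=m_j$. Assume (2), and assume $t<\tau<t+1$ for an integer $t$. For all sufficiently large $m$, every global maximizer of $\Phi$ satisfies the following.*

- *(Orthogonal classes) The classes span mutually orthogonal subspaces. The subspace of class $j$ has dimension $r$, and we identify it with $\mathbb R^r$.*
- *(Codebook size) $L\le|\operatorname{supp}\mu_j|\le K$.*
- *(Exact configuration) If $(r,t)$ appears in Table 1, then $\mu_j$ is the listed tight design, up to an orthogonal map.*

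*Moreover, as $m\to\infty$, every weak limit point of $\mu_j$ is a $t$-design attaining $V$. Replacing $\mu_j$ by $\sigma$ lowers $\Phi$ by $(c_{t+1}V+o(1))n^{-2t}$.*

### A.5 Proof of Main Results

**Proof of Theorem A.5.** We test the second variation on the support, a classical device in potential theory (see [10, Lemma 2.4]). Remove two samples of class $j$ from the batch. Let $S$ be the sum of $zz^\top$ over all remaining samples, and let $S'$ be the sum over those in class $j$. Put
$$B=\Big(\frac m\alpha I+S\Big)^{-1},\qquad B'=\Big(\frac{m_j}\alpha I+S'\Big)^{-1}.$$
By (6), the second derivative of $\Phi$ along a perturbation $\nu$ of $\mu_j$ is
$$\binom{m_j}2\,\mathbb E\big[\pi\|\nu\|_{B'}^2-\|\nu\|_B^2\big].\tag{7}$$

We have $0\preceq S'/m\preceq S/m\preceq I$ and $\pi<1$. By compactness, there is $\delta=\delta(d,\epsilon,\pi)>0$ such that
$$mB+3\delta I\preceq mB'\preceq\Lambda I,\qquad\Lambda=\alpha/\pi.$$
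Fix a finite $\delta$-net $\mathcal N$ of $\{W:0\preceq W\preceq\alpha I\}$. Put $\gamma=\delta/(m(1+\Lambda))$, so that $\gamma(I+B')\preceq\delta I/m$. For each batch, choose $W\in\mathcal N$ within $\delta$ of $mB$. Then $B_W=(W+\delta I)/m$ satisfies
$$B\preceq B_W\preceq(1-\gamma)B'-\gamma I.$$
With $\theta=1-\delta/(\Lambda(1+\Lambda))\in(0,1)$, Lemma A.3 gives
$$\|\nu\|_B\le\sum_pa_p(B)\le\sum_qq\kappa_q\,a_q(B_W),\qquad a_q(B_W)\le\|\nu\|_{B'}\sum_{l\ge q}\kappa_l\sqrt l\,\theta^l.$$
Choose $q_0$ so that $\sum_{l\ge q>q_0}q\kappa_q\kappa_l\sqrt l\,\theta^l\le\pi/2$.

Now require $\nu$ to have mass zero and to satisfy $a_q(B_W)=0$ for all $q\le q_0$ and all $W\in\mathcal N$. These are $N$ linear conditions, where $N$ depends only on $d$, $\epsilon$ and $\pi$. They imply $\|\nu\|_B\le\frac\pi2\|\nu\|_{B'}$ for every batch. So (7) is positive for every nonzero such $\nu$.

Suppose the support of $\mu_j$ has more than $N$ lines. Then there are $N+1$ disjoint sets of positive measure, and some nonzero combination $\nu$ of the restrictions of $\mu_j$ to them meets all the conditions. For small real $h$, the measure $\mu_j+h\nu$ is a probability measure with the same support as $\mu_j$. Positivity of (7) contradicts local maximality. ∎

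**Proof of Theorem A.6.** It suffices to argue along an arbitrary sequence of maximizers with $m\to\infty$. By Lemma A.1, $t\ge1$.

*Step 1: Reduction to one class.* Let $\hat\Sigma_i=Z_iZ_i^\top/m_i$, and let $f_i$ be $f$ with $\pi=\pi_i$. Lemma A.5 of [1] states that $\Delta R\le\sum_i\operatorname{tr}f_i(\hat\Sigma_i)$, with equality exactly when the blocks $Z_i$ are mutually orthogonal. In setting (R), the classes can be rotated into orthogonal subspaces without changing the expected right side. So every maximizer has orthogonal classes, and $\mu_j$ maximizes $F_n$.

We now reduce (B) to (R). Put
$$H=\sum_i\hat\Sigma_i,\qquad\Sigma_i=\mathbb E\hat\Sigma_i,\qquad\eta=\sum_{i\ne l}\operatorname{tr}(\Sigma_i\Sigma_l).$$
Let $G=I+\frac\alpha nZ^\top Z$, and let $G_0$ be its block diagonal part. Then
$$\Delta R=\operatorname{tr}f(H)-\frac1{2k}(\log\det G_0-\log\det G).$$
Both matrices lie between $I$ and $(1+\alpha k)I$, where $\log\det$ is strongly concave. Also $\operatorname{tr}G_0^{-1}(G-G_0)=0$. So the difference in parentheses is at least $c\|G-G_0\|^2=c\alpha^2\sum_{i\ne l}\operatorname{tr}(\hat\Sigma_i\hat\Sigma_l)$. Taking expectations gives
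$$\Phi\le\mathbb E\operatorname{tr}f(H)-c\eta.\tag{8}$$
Orthogonal uniform classes achieve $df(1/r)-o(1)$. By Lemma A.1, the maximizers thus satisfy $\eta\to0$ and $\mathbb E\|H-I/r\|^2\to0$.

It follows that $\Sigma_i^2-\Sigma_i/r\to0$. Since $\operatorname{tr}\Sigma_i=1$, exactly $r$ eigenvalues of $\Sigma_i$ tend to $1/r$. Let $U_i$ hold their orthonormal eigenvectors, so that $U_iU_i^\top\preceq2r\Sigma_i$. For $i\ne l$,
$$\|U_i^\top U_l\|^2\le4r^2\eta,\qquad\int\|U_l^\top z\|^2d\mu_i\le2r\eta.$$
The square matrix $[U_1,\dots,U_k]$ is therefore within $C\sqrt\eta$ of its orthogonal polar factor. The blocks of that factor define mutually orthogonal projections $P_i$ with $\int\|z-P_iz\|^2d\mu_i\le C\eta$.

Replace each sample $z$ of class $i$ by $\tilde z=P_iz/\|P_iz\|$, using a fixed unit vector in the range of $P_i$ if $P_iz=0$. Let $\tilde H$ be the resulting matrix, and put
$$E=H-\tilde H,\qquad\lambda=\frac1n\sum_z\|z-P_iz\|^2,\qquad\omega=\|H-I/r\|+\|\tilde H-I/r\|.$$
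The matrix $zz^\top-\tilde z\tilde z^\top$ has trace zero and squared norm $2\|z-P_iz\|^2$. Its block diagonal part with respect to $P_1,\dots,P_k$ has norm at most $2\|z-P_iz\|^2$. Hence $\operatorname{tr}E=0$, $\|E\|^2\le2k\lambda$, and the block diagonal part of $E$ has norm at most $2\lambda$.

Expand $\operatorname{tr}f$ at $\tilde H$. Since $\tilde H$ is block diagonal, the linear term is $\langle f'(\tilde H)-f'(1/r)I,E\rangle\le C\omega\lambda$. The Hessian is Lipschitz and is negative definite at $I/r$, so the remainder is at most $C\omega\|E\|^2$. Thus
$$\operatorname{tr}f(H)-\operatorname{tr}f(\tilde H)\le C\omega\lambda.$$
We have $\mathbb E\omega\to0$, and changing one sample changes $\omega$ by $O(1/n)$. Conditioning on the sample in each term of $\lambda$ gives
$$\mathbb E[\omega\lambda]\le(\mathbb E\omega+C/n)\,\mathbb E\lambda=o(1)\,\eta.$$
The projected classes have objective value $\tilde\Phi=\mathbb E\operatorname{tr}f(\tilde H)$. By (8), $\Phi\le\tilde\Phi-(c-o(1))\eta$. Maximality forces $\eta=0$ for large $m$. The classes are then orthogonal with rank $r$ each, so they also solve (R).

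From now on, write $\mu_n$ for the distribution of class $j$. It maximizes $F_n$.

*Step 2: Convergence to designs.* Uniformly in $\mu$, we have $F_n(\mu)=\operatorname{tr}f(M_1\mu)+O(n^{-1/2})$. Lemma A.1 then gives $M_1\mu_n\to I/r$. Hence the class has dimension $r$, and $|\mu_n-\sigma|_n\to0$. Define
$$w(\mu)^2=\sum_{p=1}^tn^{2(t+1-p)}\|M_p(\mu-\sigma)\|^2,$$
so that $n^t|\mu-\sigma|_n\le C(w(\mu)+1)$. Lemma A.4 and Taylor's theorem give
$$F_n(\mu)-F_n(\sigma)=\sum_p\beta_{n,p}\|M_p(\mu-\sigma)\|^2+O(|\mu-\sigma|_n^3).$$
Recall that $c_p<0$ for $p\le t$ and $c_p>0$ for $p>t$. Apply the expansion to $\mu_n$ and to a fixed design attaining $V$. With $w=w(\mu_n)$, we obtain
$$c_{t+1}V-o(1)\le n^{2t}\big(F_n(\mu_n)-F_n(\sigma)\big)\le-cw^2+c_{t+1}\|M_{t+1}(\mu_n-\sigma)\|^2+o(1).$$
Hence $w$ is bounded, so every limit point is a $t$-design. This gives $\limsup\|M_{t+1}(\mu_n-\sigma)\|^2\le V$. The same inequalities now yield
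$$w\to0,\qquad\|M_{t+1}(\mu_n-\sigma)\|^2\to V,\qquad|\mu_n-\sigma|_n=O(n^{-t}),\tag{9}$$
together with the stated gain over $\sigma$.

*Step 3: The number of lines.* A weak limit of measures on fewer than $L$ lines is supported on fewer than $L$ lines. So the lower bound follows from Step 2 and Lemma A.2.

By Theorem A.5, $\mu_n$ has finite support. Suppose it has more than $K$ atoms. Symmetric tensors of order $2t$ form a space of dimension $K$, so there is a nonzero $\nu$ on $K+1$ of the atoms with $M_t\nu=0$.

For a unit vector $v$, the sequence $b_p=\int\langle v,x\rangle^{2p}d\nu$ obeys a linear recurrence of order $K+1$ with characteristic roots in $[0,1]$. Thus $|b_p|\le2^{(K+1)p}\max_{l\le K}|b_l|$. Banach's theorem states that a symmetric multilinear form on Euclidean space attains its norm on the diagonal. So each entry of $M_p\nu$ is bounded by $\sup_v|b_p|$. Setting
$$e^2=\sum_{p=t+1}^Kn^{2-2p}\|M_p\nu\|^2,$$
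we conclude that $\|M_p\nu\|\le C^pn^{K-1}e$ for all $p$.

It follows that $e>0$ and $|\nu|_n\le Ce$. It also follows that the terms $p>K$ contribute $O(e^2/n^2)$ to $F_n''(\sigma)[\nu,\nu]$. By Lemma A.4 and (9),
$$F_n''(\mu_n)[\nu,\nu]\ge ce^2-Ce^2/n^2-Cn^{-t}e^2>0$$
for large $n$. This contradicts maximality, since $\mu_n+h\nu$ is feasible for small real $h$.

*Step 4: Rigidity of a tight design.* Let $(r,t)$ appear in Table 1. Let $\mu^*$ be its design, with lines $\mathcal C=\{v_1,\dots,v_L\}$. Apply an orthogonal map to $\mu_n$ so as to minimize
$$\rho^2=\int\operatorname{dist}(x,\mathcal C)^2d\mu_n.$$
By Step 2, Lemma A.2 and uniqueness of the design, $\rho\to0$.

Let $\bar\mu$ be the image of $\mu_n$ under the nearest-line map to $\mathcal C$. The Lipschitz function $Q(\langle v_a,\cdot\rangle)^2$ has integral $L^2\bar\mu(v_a)$ under $\bar\mu$. It has integral $L+O(w)$ under $\mu_n$. Hence $\bar\mu(v_a)=1/L+O(\rho+w)$. In particular $\mu_n\to\mu^*$, and $\nu=\mu_n-\mu^*$ satisfies
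$$\|M_p\nu\|\le Cp(\rho+w),\qquad|\nu|_n\le Cn^{-t}(\rho+w).\tag{10}$$
The second bound uses $M_p\nu=M_p(\mu_n-\sigma)$ for $p\le t$.

We claim that
$$\rho^2\le C\,\mathcal E(\mu_n).\tag{11}$$
Draw $y_1,\dots,y_L$ independently from $\mu_n$, with $y_a$ conditioned on a small fixed neighborhood of $v_a$. Each neighborhood has mass at least $1/(2L)$ for large $n$. So some outcome satisfies
$$\sum_{a\ne b}\Psi(\langle y_a,y_b\rangle)+\sum_a\int\Psi(\langle x,y_a\rangle)\,d\mu_n(x)\le C\,\mathcal E(\mu_n).$$
Choose signs so that $y_a$ is near $v_a$. For $a\ne b$, the number $\langle v_a,v_b\rangle$ is a simple zero of $Q$. The two Gram matrices therefore differ by $O(\sqrt{\mathcal E(\mu_n)})$. Apply Gram–Schmidt to a basis chosen among the $v_a$ and to the matching $y_a$. This gives an orthogonal matrix $U$ with $\|y_a-Uv_a\|^2\le C\mathcal E(\mu_n)$ for all $a$.

The function $\sqrt{2\Psi(\langle x,y\rangle)}=\|X-Y\|\,|Q(\langle x,y\rangle)|$ is Lipschitz in $y$. Using (4) for the design $U\mathcal C$, we get
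$$L^2\operatorname{dist}(x,U\mathcal C)^2\le2\sum_a\Psi(\langle x,Uv_a\rangle)\le C\sum_a\Psi(\langle x,y_a\rangle)+C\mathcal E(\mu_n).$$
Integrating against $\mu_n$ and using the minimality of $\rho$ proves (11).

*Step 5: Exactness.* Split $F_n=\mathcal Q_n+\mathcal T_n$, where
$$\mathcal Q_n(\mu)=\sum_{p\le t+1}\beta_{n,p}\|M_p(\mu-\sigma)\|^2.$$
By (5) and $\mathcal E(\mu^*)=0$,
$$\|M_{t+1}(\mu_n-\sigma)\|^2-V=\mathcal E(\mu_n)/\psi_{t+1}+O(w^2/n^2).$$
Together with (11) and the signs of the $c_p$, this gives
$$\mathcal Q_n(\mu_n)-\mathcal Q_n(\mu^*)\le-cn^{-2t}(w^2+\rho^2).\tag{12}$$

It remains to bound the change in $\mathcal T_n$. By Lemma A.4, $\mathcal T_n'(\sigma)=0$. Whenever $|\mu-\sigma|_n=O(n^{-t})$, the same lemma gives
$$|\mathcal T_n''(\mu)[\nu_1,\nu_2]|\le Cn^{-t}|\nu_1|_n|\nu_2|_n+2\sum_{p\ge t+2}|\beta_{n,p}|\,\|M_p\nu_1\|\,\|M_p\nu_2\|.\tag{13}$$
By (9), this applies on the segments from $\mu^*$ to $\mu_n$ and from $\sigma$ to $\mu^*$. On the first segment, (10) and $t\ge1$ give
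$$\mathcal T_n(\mu_n)-\mathcal T_n(\mu^*)=\mathcal T_n'(\mu^*)[\nu]+O(n^{-2t-1})(w^2+\rho^2).$$

Both $\mathcal T_n$ and $\mu^*$ are $\Gamma$-invariant, so in the linear term we may replace $\nu$ by its $\Gamma$-average $\bar\nu$. For a unit tensor $T$, the function $\langle T,x^{\otimes2p}\rangle$ has second derivatives $O(p^2)$ on the sphere. Applying $(*)$ to its $\Gamma$-average gives $\|M_p\bar\nu\|\le Cp^2\rho^2$.

Next apply $(*)$ to the quadratic form of the invariant matrix $M_1\bar\nu$. All the $v_a$ are eigenvectors with a common eigenvalue, so this matrix is scalar. It is traceless, and hence zero. Therefore $|\bar\nu|_n\le C\rho^2/n$.

Integrate (13) along the second segment, with $\nu_1=\mu^*-\sigma$ and $\nu_2=\bar\nu$. This gives $\mathcal T_n'(\mu^*)[\nu]=O(n^{-2t-1})\rho^2$. Combining these estimates with (12),
$$0\le n^{2t}\big(F_n(\mu_n)-F_n(\mu^*)\big)\le-\Big(c-\frac Cn\Big)(w^2+\rho^2).$$
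For large $n$ this forces $w=\rho=0$. By (10), all moments of $\mu_n-\mu^*$ vanish, so $\mu_n=\mu^*$. ∎
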